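# How Large Must Optimal Transport Prototypes Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport graph neural networks compare a cloud of $n$ node embeddings in $\mathbb R^d$ with trainable prototype clouds. Their universal approximation theorem uses prototypes of $n$ points, while the prototypes used in practice are smaller. We ask how many points universality requires. With uniform weights the answer is $n$. With learned weights it is $n-\lfloor (n-1)/(d+1)\rfloor$ for the inner-product cost. The same value holds for the squared distance, up to one point when $d+1$ divides $n$. We also find the thresholds when each hidden unit reads several prototypes. For one prototype per unit, all networks below the threshold solve one common linear partial differential equation, whatever their width and activations. They are therefore dense on no open set, even where their features separate all inputs. This follows from a general theorem: a semialgebraic family of neurons on $\mathbb R^D$ with fewer than $D-1$ parameters is never universal.

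## 1 Introduction

A graph neural network produces one embedding per node, and a readout turns this point cloud into a prediction. Chen et al. (2020) proposed a readout built from optimal transport (OT) costs between the cloud and trainable *prototype* clouds. They justified it by a universality theorem: sums of sigmoids of squared Wasserstein distances to prototypes approximate every continuous function of $n$-point clouds.

In that theorem each prototype has $n$ points. In their experiments each has ten, regardless of the molecule. Prototype size governs the cost of every transport problem the model solves, so it is natural to ask whether many small prototypes can replace large ones.

The usual route to a lower bound is to exhibit two inputs with the same features. That route cannot settle this question, because weighted prototypes with just two points already separate all clouds. Counting the parameters of the network does not help either, since the width is unbounded. We show that the relevant quantity is the number of parameters in a *single hidden unit*. Such a count is invalid for general analytic kernels. It is valid for exact OT because the transport cost is semialgebraic.

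**Our contributions.** First, we classify readouts with $M$ uniform prototypes of size $N$ per unit into three regimes, with exact boundaries (Theorem 1). Second, we show that learning the weights saves one prototype point in every $d+1$ (Theorem 2). Third, we prove the lower bounds through a general obstruction for semialgebraic neurons (Theorem 3). It extends the classical obstruction for ridge functions to nonlinear, nonsmooth features.

## 2 Preliminaries

### 2.1 Wasserstein Kernels

Throughout, $n,d\ge2$. Let $\mathcal X^n_d$ be the space of sets of $n$ distinct points in $\mathbb R^d$. We write a cloud as a matrix $X\in\mathbb R^{n\times d}$ with rows $x_i$, defined up to their order. Matrices carry the Frobenius inner product.

A ***prototype of size $N$*** is a list $Q=(q_1,\dots,q_N)$ of points, possibly repeated, with a probability vector $b$ of weights. It is ***uniform*** if every $b_j=1/N$. Let $T$ range over nonnegative $n\times N$ matrices with row sums $1/n$ and column sums $b_j$. The two kernels of Chen et al. are

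$$\mathcal W_{\rm dot}(X,Q)=\max_T\sum_{ij}T_{ij}\langle x_i,q_j\rangle,\qquad \mathcal W_{\rm L2}(X,Q)=\min_T\sum_{ij}T_{ij}\|x_i-q_j\|^2 .$$

Both are continuous in the points and weights, and

$$\mathcal W_{\rm L2}(X,Q)=\tfrac1n\|X\|^2+\sum_jb_j\|q_j\|^2-2\mathcal W_{\rm dot}(X,Q).\tag{1}$$

### 2.2 Semialgebraic Sets and Differential Operators

A set is ***semialgebraic*** if it is a finite Boolean combination of sets defined by polynomial inequalities. A function is semialgebraic if its graph is. By the Tarski–Seidenberg theorem, projections of semialgebraic sets are semialgebraic. Hence both kernels are semialgebraic in $(X,Q,b)$.

A ***polynomial differential operator*** on $\mathbb R^D$ is a finite sum $L=\sum c_{\alpha\beta}x^\alpha\partial^\beta$. We understand $Lf=0$ in the sense of distributions: $\int f\,L^*\psi\,dx=0$ for every $\psi\in C_c^\infty$, where $L^*$ is the formal transpose.

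## 3 Model

### 3.1 Heads and Readouts

Fix one of the two kernels, denoted $k$, and integers $M,N\ge1$. A ***head*** is a function

$$X\longmapsto\varphi\big(k(X,Q_1),\dots,k(X,Q_M)\big),$$

where $\varphi$ is continuous and the $Q_l$ are prototypes of size $N$. A ***readout*** is a finite sum of heads, each with its own $\varphi$ and its own prototypes. We consider two classes of readouts: one with uniform prototypes and one with arbitrary weights.

The architecture trained by Chen et al. is one head. The class in their universality theorem has the same closure as ours with $M=1$ and uniform prototypes of size $n$. Indeed, translates of the sigmoid $\sigma$ span a dense set on every compact interval: a compactly supported measure $\tau$ annihilating them has $\sigma'*\tau=0$, so the entire function $\hat\tau$ vanishes near zero.

**Three notions of expressiveness.** A class of readouts is:

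- ***universal*** if it is dense in $C(K)$ for every compact $K\subset\mathcal X^n_d$;
- ***somewhere universal*** if it is dense in $C(K)$ for some compact $K$ with nonempty interior;
- ***obstructed*** if one nonzero polynomial differential operator on $\mathbb R^{n\times d}$ annihilates all its members.

The equation $Lf=0$ passes to local $L^1$ limits. An obstructed class is therefore not dense on any open set, even in $L^1$.

### 3.2 Why the Kinks Matter

Wherever the optimal plan is constant, $\mathcal W_{\rm dot}(\cdot,Q)$ is linear. One might try to annihilate all its linear pieces with a constant-coefficient operator, as one does for ridge functions. But the plan switches along hyperplanes that move with $Q$, and these cross every open set.

A single kink already defeats this approach. Away from the diagonal, $\partial_1\partial_2$ annihilates every $\varphi(\max(x_1,x_2))$. When $\varphi$ is a step function, it leaves a Dirac mass, which no nonzero constant-coefficient operator annihilates. The operator $(x_1-x_2)\partial_1\partial_2$ does work. We will show that polynomial coefficients can absorb all the moving kinks at once.

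## 4 Theoretical Analysis

### 4.1 Uniform Prototypes

**Theorem 1.** *For either kernel, the class of readouts with uniform prototypes is:*

*i) **universal** if $n\le N$;*

*ii) **somewhere universal but not universal** if $N<n\le M(N-1)+1$;*

*iii) **obstructed** if $n>M(N-1)+1$.*

*Proof:* See Appendices A.2 and A.4.

**Implications.** For $M=1$ the middle regime is empty. Removing one point from the prototypes in the theorem of Chen et al. thus destroys density on every open set. With their experimental values $M=N=10$, even an unlimited ensemble of heads loses universality at $n=11$ and is obstructed from $n=92$ on. These statements concern the readout as a function of the cloud. They do not limit what a trained encoder can fit on a finite dataset.

A single full-size neuron already witnesses the failure.

**Corollary 1.** *Consider any obstructed class. For every uniform $n$-point prototype $Y$ outside a proper algebraic set, $\exp\mathcal W_{\rm dot}(\cdot,Y)$ is not an $L^1$ limit of readouts on any nonempty open set.*

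*Proof:* Every open set contains a smaller one on which the target equals $e^{\langle\xi,X\rangle}$, with $\xi$ a row permutation of $Y/n$. We have $Le^{\langle\xi,X\rangle}=\ell(X,\xi)e^{\langle\xi,X\rangle}$ for a nonzero polynomial $\ell$. The set of $\xi$ with $\ell(\cdot,\xi)\equiv0$ is a proper algebraic set. $\square$

Node embeddings may coincide. This does not change the least uniform size.

**Proposition 1.** *For either kernel, readouts with $M=1$ and uniform prototypes of size $n$ are dense on every compact set of $n$-point multisets.*

*Proof:* See Appendix A.6.

### 4.2 Learned Weights

Put

$$c^*=\Big\lceil\frac{(n-1)d}{d+1}\Big\rceil=n-1-\Big\lfloor\frac{n-1}{d+1}\Big\rfloor .$$

**Theorem 2.** *Allow arbitrary prototype weights.*

*i) If $M(N-1)\ge c^*$, the class is **universal** for both kernels.*

*ii) If $M(N-1)<c^*$, it is **obstructed** for $\mathcal W_{\rm dot}$. It is also obstructed for $\mathcal W_{\rm L2}$, except possibly when $d+1$ divides $n$ and $M(N-1)=c^*-1$.*

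*Proof:* See Appendices A.2 and A.5. The saving arises because $d$ free weights can replace the $d$ coordinates of one point.

**Implications.** With one prototype per unit, the threshold is $N=c^*+1$. In the plane this is about $2n/3$. For example, weighted triangles are universal on four-point clouds. More generally, the threshold depends only on $M(N-1)$, so two-point prototypes suffice once each unit reads $c^*$ of them.

### 4.3 A General Obstruction

**Theorem 3.** *i) Let $S^1,\dots,S^r\subset\mathbb R^D\times\mathbb R^p$ be semialgebraic, with $p<D$, and write $S^a_\theta=\{x:(x,\theta)\in S^a\}$. There is a nonzero polynomial differential operator $L$ on $\mathbb R^D$ such that $L\mathbf 1_{S^a_\theta}=0$ for every $a$ and every $\theta$.*

*ii) Let $f:\mathbb R^D\times\mathbb R^p\to\mathbb R$ be semialgebraic, with $p<D-1$. One nonzero polynomial differential operator annihilates every locally integrable function $\varphi(f(\cdot,\theta))$ with $\varphi$ Borel.*

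*Proof:* See Appendix A.1.

**Both hypotheses are needed.** Ridge functions with directions in a set $\Omega$ span a dense subspace of $C(\mathbb R^D)$ if and only if no nonzero homogeneous polynomial vanishes on $\Omega$ (Vostrecov and Kreines 1961; Lin and Pinkus 1993). The directions $(1,\theta_1,\dots,\theta_{D-1})$ therefore give a universal semialgebraic family with $D-1$ parameters. The directions $(e^{\theta},e^{\theta^2},\dots,e^{\theta^D})$ give a universal analytic family with one parameter.

**Implications.** Part ii) applies to every semialgebraic dissimilarity between an $n$-point cloud and a uniform prototype of size $N<n$, since $Nd<nd-1$. This includes Wasserstein distances of any rational order, the quadratic Gromov–Wasserstein distance, and quadratically regularized OT. It also shows that ensembles of a fixed ReLU architecture with fewer than $D-1$ trainable parameters are never universal on $\mathbb R^D$.

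## 5 Related Work

**Related Work on Prototypes and Invariant Readouts.** Chen et al. (2020) state universality for $\mathcal W_{\rm L2}$ with $M=1$ and $N=n$. Vincent-Cuaz et al. (2022) learn the weights of their templates. For uniform prototypes of size $n$, $\mathcal W_{\rm dot}$ is a max filter in the sense of Cahill et al. (2022), who show that $2nd$ generic templates separate all clouds. Siegel et al. (2026) derive approximation rates for networks on top of such features. These positive results use full-size templates.

The lower bounds of Wagstaff et al. (2022) and Syed, Nambiar and Siegel (2026) concern the dimension of a pooled representation, which is unlimited in our setting. Two-point measures determine any finitely supported measure, even on geodesic spaces (arXiv:2612.25660, Proposition 3.1). Theorem 2 quantifies the gap between this separation property and universality.

**Related Work on Obstructions to Density.** The closest results are the ridge function criterion quoted above and the work of Pacini et al. (2025). The latter use constant-coefficient operators to show that shallow invariant networks with equal separating power can differ in approximation power. Both concern linear preactivations. Vitushkin and Henkin (1967) treat superpositions with finitely many fixed smooth inner functions. Our inner functions are nonsmooth and form a continuum.

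The proof of Theorem 3 borrows the dimension count and analytic continuation of Bernstein (1972), with elimination of variables as in Lipshitz (1988) and Zeilberger (1990). The underlying fact, that semialgebraic indicator functions are holonomic, is known (see Oaku 2013). We have not seen it used as an obstruction to universal approximation. Our positive results use the classical moment argument behind local support theorems for the Radon transform (see Strichartz 1982).

## 6 Conclusion

The prototype size needed for universality is set by the number of parameters in one hidden unit, and additional width cannot compensate for a shortfall. We leave open the exceptional case of Theorem 2, and whether the positive results extend to multisets beyond Proposition 1. Entropic OT is not semialgebraic, so it would also be interesting to know whether it escapes the obstruction.

## A Proofs

### A.1 Proof of Theorem 3

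**1. Reduction.** We have $\mathbf 1_{g=0}=1-\mathbf 1_{g>0}-\mathbf 1_{-g>0}$. Hence every semialgebraic indicator is a finite linear combination of indicators of sets $\{g_1>0,\dots,g_k>0\}$, with the $g_j$ polynomials in $(x,\theta)$. We may assume that each $S^a$ has this form. Let $G_a$ be the product of its defining polynomials, and for $s>0$ set

$$F^a_s=\prod_j(g_j)_+^s=\mathbf 1_{S^a}\,G_a^s .$$

**2. Counting.** Fix an integer $m$. For real $s>m$, the function $F^a_s$ is $C^m$, and its derivatives of order at most $m$ vanish outside $S^a$. On $S^a$, for $|\alpha|+|\beta|\le m$, the product rule gives

$$x^\alpha\partial_x^\beta F^a_s=P^a_{\alpha\beta}(x,\theta,s)\,G_a^{s-m}.$$

Here $P^a_{\alpha\beta}$ is a polynomial whose degree in $(x,\theta)$ is at most $Cm$, with $C=1+\max_a\deg G_a$. Consider the identities

$$\sum_{\alpha,\beta}c_{\alpha\beta}(s)\,P^a_{\alpha\beta}(x,\theta,s)=0,\qquad a=1,\dots,r.$$

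Comparing coefficients of monomials in $(x,\theta)$ gives a homogeneous linear system over the field $\mathbb R(s)$. It has $\binom{m+2D}{2D}$ unknowns and at most $r\binom{Cm+D+p}{D+p}$ equations. Since $D+p<2D$, it has a nonzero solution for large $m$.

Clear denominators and divide by the largest common power of $s$. The $c_{\alpha\beta}$ are then polynomials that do not all vanish at $0$. The operators $L_s=\sum c_{\alpha\beta}(s)x^\alpha\partial^\beta$ satisfy $L_0\ne0$, and $L_sF^a_s(\cdot,\theta)=0$ for all $a$, all $\theta$ and all $s>m$.

**3. Continuation.** Fix $a$, $\theta$ and $\psi\in C_c^\infty(\mathbb R^D)$. The function

$$J(s)=\int_{S^a_\theta}G_a(x,\theta)^s\,L_s^*\psi(x)\,dx$$

is holomorphic on $\operatorname{Re}s>0$, because $G_a$ is positive and bounded on $S^a_\theta\cap\operatorname{supp}\psi$. Integration by parts gives $J(s)=0$ for real $s>m$. Hence $J\equiv0$. Letting $s\downarrow0$, dominated convergence yields $\int_{S^a_\theta}L_0^*\psi\,dx=0$. This proves i) with $L=L_0$.

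**4. Neurons.** Apply i) to the sets $\{x:f(x,\theta)>y\}$, which have $p+1<D$ parameters. The signed measure $L^*\psi\,dx$ gives zero mass to each of them. Its image under $f(\cdot,\theta)$ is therefore zero, which proves ii). $\square$

### A.2 Proof of Theorem 1 iii) and Theorem 2 ii)

Let $c=M(N-1)$, and let $\bar x$ be the mean of $X$. Translating a prototype by $z$ adds $\langle z,\bar x\rangle$ to $\mathcal W_{\rm dot}$. Dilating it by $\lambda\ge0$ multiplies $\mathcal W_{\rm dot}$ by $\lambda$. By (1), each combination $\sum_l\lambda_lk(X,Q_l)$ thus equals, up to an additive constant,

$$f(X)=\kappa\|X\|^2+\langle z,\bar x\rangle+\sum_{l=1}^M\pm\,\mathcal W_{\rm dot}(X,Q'_l).$$

Here the last point of each $Q'_l$ is the origin, and $\kappa=0$ when $k=\mathcal W_{\rm dot}$. The number $p$ of real parameters is:

| | $\mathcal W_{\rm dot}$ | $\mathcal W_{\rm L2}$ |
|---|---|---|
| uniform | $(c+1)d$ | $(c+1)d+1$ |
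| weighted | $(c+1)d+c$ | $(c+1)d+c+1$ |

This family is closed under multiplication by positive numbers. Every superlevel set can therefore be written as $\{f>y\}$ with $y\in\{-1,0,1\}$. So these sets form finitely many semialgebraic families with $p$ parameters.

Suppose $p<nd$, and take $L$ from Theorem 3 i). The measure $L^*\psi\,dX$ has zero image under every $\sum_l\lambda_lk(\cdot,Q_l)$. Its image under the vector $(k(\cdot,Q_l))_{l\le M}$ then has zero Fourier transform, so it vanishes. Thus $L$ annihilates every head.

For uniform prototypes, $c<n-1$ gives $p<nd$ for both kernels, since $d\ge2$.

For weighted prototypes, $c<c^*$ means $c(d+1)\le(n-1)d-1$. This gives $p<nd$ for $\mathcal W_{\rm dot}$, and also for $\mathcal W_{\rm L2}$ unless equality holds. Equality forces $c=c^*-1$ and, on reducing modulo $d+1$, that $d+1$ divides $n$. $\square$

### A.3 A Criterion for Universality

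By (1), suitable constants $C_\lambda$ give

$$C_\lambda-\lambda\mathcal W_{\rm L2}\big(X,Q/(2\lambda)\big)\longrightarrow\mathcal W_{\rm dot}(X,Q)\qquad(\lambda\downarrow0),$$

uniformly on compact sets. Every $\mathcal W_{\rm dot}$ head is thus a limit of $\mathcal W_{\rm L2}$ heads, and it suffices to prove the positive statements for $\mathcal W_{\rm dot}$. By the Hahn–Banach and Riesz theorems, we must show that a signed measure on $K$ annihilating all heads is zero.

**Notation.** Describe a prototype by its last point $q_N$, its ***cuts*** $t_j=n(b_1+\dots+b_j)$, and its ***increments*** $a_j=q_j-q_{j+1}$, for $j<N$. For $t\in[0,n]$ define $v(t)\in\mathbb R^n$ by

$$v(t)_i=\min\{1,(t-i+1)_+\}.$$

The map $v$ is affine between consecutive integers, and $v(n)=\mathbf 1$. Also $v(t)_i\ge v(t)_{i+1}$, strictly if and only if $i-1<t<i+1$.

**Lemma 1.** *If $\langle a_j,x_1\rangle\ge\dots\ge\langle a_j,x_n\rangle$ for every $j$, then*

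$$n\,\mathcal W_{\rm dot}(X,Q)=\Big\langle\mathbf 1q_N^\top+\sum_jv(t_j)a_j^\top,\;X\Big\rangle .$$

*Proof:* For a plan $T$, put $w_{ij}=n\sum_{l\le j}T_{il}$. Summation by parts gives

$$n\sum_{ij}T_{ij}\langle x_i,q_j\rangle=\sum_i\langle x_i,q_N\rangle+\sum_{j<N}\sum_iw_{ij}\langle x_i,a_j\rangle .$$

We have $0\le w_{ij}\le1$ and $\sum_iw_{ij}=t_j$, so the $j$-th inner sum is maximized by $w_{\cdot j}=v(t_j)$. The plan with columns $(v(t_j)-v(t_{j-1}))/n$, where $t_0=0$ and $t_N=n$, attains all these maxima. $\square$

**Definition.** A ***scheme*** is a list of distinct cuts $t_1,\dots,t_m\in(0,n)$, each assigned to one of the $M$ prototypes. Some noninteger cuts may be declared *movable*. Vectors $z,a_1,\dots,a_m$ then define the prototypes: each has its assigned cuts and increments, the first ends at $z$, and the others end at $0$. Prototypes with fewer than $N-1$ cuts are padded by repeating a point. We require the resulting prototypes to belong to the class for all $z,a$ and all small displacements of the movable cuts.

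Let $\omega$ collect $z$, $a$ and the movable cuts, and put

$$\Phi_\omega=n\sum_{l=1}^M\mathcal W_{\rm dot}(\cdot,Q_l),\qquad\Theta(\omega)=\mathbf 1z^\top+\sum_{j=1}^mv(t_j)a_j^\top .$$

**Lemma 2.** *Suppose that, for some scheme, $\Theta$ has surjective differential at a point $(0,a^0,t^0)$. Suppose also that some vector $w$ has $g_j:=\langle w,a^0_j\rangle>0$ for all $j$. Then the class is universal.*

*Proof:* Suppose $\mu\ne0$ has compact support $K\subset\mathcal X^n_d$ and annihilates all heads. We find a part of $K$ on which no plan switches, and show that $\mu$ vanishes there.

**1. A direction without ties.** The vector $\gamma=\sum_jg_jv(t^0_j)$ is strictly decreasing. Otherwise some interval $(i-1,i+1)$ contains no cut. Rows $i$ and $i+1$ of $\Theta$ would then agree for all nearby parameters, contradicting surjectivity.

Let

$$R=\max_{X\in K,\ \pi\in S_n}\Big\|\sum_i\gamma_ix_{\pi(i)}\Big\|,$$

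and write one maximizing vector as $Ru$ with $\|u\|=1$. The function

$$\Gamma(X)=\max_\pi\sum_i\gamma_i\langle u,x_{\pi(i)}\rangle$$

has maximum $R$ on $K$. Every pair $(X,\pi)$ attaining it satisfies $\sum_i\gamma_ix_{\pi(i)}=Ru$.

Such an $X$ has distinct projections on $u$. Indeed, swapping two tied points would give another maximizing pair. Subtracting the two identities would give $(\gamma_i-\gamma_{i'})(x_{\pi(i)}-x_{\pi(i')})=0$, which is impossible.

By compactness, there is $\delta>0$ such that the projections are uniformly separated on

$$K'=\{X\in K:\Gamma(X)\ge R-\delta\}.$$

Hence all directions in an open cone $\mathcal C\ni u$ order each cloud of $K'$ as $u$ does. Sorting the rows in decreasing order identifies $K'$ with a compact set of matrices. Let $\mu'$ be the restriction of $\mu$ to it.

**2. An open set of linear forms.** For $z=0$, cuts $t^0$ and increments $g_ju$, Lemma 1 gives $\Phi_\omega=\Gamma$. Choose an invertible matrix $A$ close to $uw^\top$, so that each $Aa^0_j$ is close to $g_ju$. Since

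$$\Theta(Az,Aa,t)=\Theta(z,a,t)A^\top,$$

the differential of $\Theta$ is also surjective at $(0,Aa^0,t^0)$. On a small neighborhood of that point:

- the values of $\Theta$ fill an open set $O\subset\mathbb R^{n\times d}$;
- all increments lie in $\mathcal C$, so $\Phi_\omega(X)=\langle\Theta(\omega),X\rangle$ on $K'$ by Lemma 1;
- $|\Phi_\omega-\Gamma|<\delta/4$ on $K$.

**3. Moments.** Let $\varphi$ be smooth and supported in $I=(R-\delta/2,\infty)$. The head $\varphi\circ\Phi_\omega$ vanishes on $K\setminus K'$, so

$$\int\varphi(\langle\Theta,X\rangle)\,d\mu'=0\qquad\text{for all }\Theta\in O.$$

Differentiating in $\Theta$ gives $\int X^\alpha\varphi^{(|\alpha|)}(\langle\Theta,X\rangle)\,d\mu'=0$ for every multi-index $\alpha$. Each $\psi\in C_c^\infty(I)$ is a derivative of any prescribed order of some such $\varphi$. The compactly supported measure $\psi(\langle\Theta,X\rangle)\mu'$ therefore has no nonzero moment, so it is zero.

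Thus $\mu$ vanishes on $\{X\in K:\Phi_\omega(X)>R-\delta/2\}$. This relatively open set contains the maximizers of $\Gamma$, contradicting $K=\operatorname{supp}\mu$. $\square$

### A.4 Proof of Theorem 1 i) and ii)

Uniform prototypes have the fixed cuts $t_j=jn/N$. Let $V$ be the span of $v(t_1),\dots,v(t_N)$, where $v(t_N)=\mathbf 1$.

**1. Universality for $N\ge n$.** Each interval $(i-1,i]$ contains some $t_j$, and the last nonzero coordinate of that $v(t_j)$ is the $i$-th. Hence $V=\mathbb R^n$. Assign $t_1,\dots,t_{N-1}$ to one prototype. The map $\Theta$ is then linear and onto in $(z,a)$. Lemma 2 applies with all $a^0_j$ equal to one nonzero vector.

**2. No universality for $N<n$.** Fix a unit vector $e$, and consider clouds $X=\xi e^\top$ with $\xi\in\mathbb R^n$ strictly decreasing. Order the points of any uniform prototype by decreasing $\langle e,q_j\rangle$. By Lemma 1 and (1), both kernels depend only on $\|\xi\|$ and the orthogonal projection of $\xi$ on $V$. We obtain two different clouds with identical features as follows.

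- If $N\le n-2$, then $\dim V^\perp\ge2$. Take $\xi\notin V$ and slightly rotate its $V^\perp$ component.
- If $N=n-1\ge2$, the spacing $n/N$ is less than $2$, so $\gamma=\sum_jv(t_j)\in V$ is strictly decreasing. Take $\xi=\gamma\pm\eta$ for a small nonzero $\eta\in V^\perp$.

In the remaining case $n=2$, $N=1$, rotating a cloud about its mean preserves all features.

**3. A planar construction.** Let $u_l=(1,l,0,\dots,0)$ for $l=1,\dots,M$. A point in the first two coordinates corresponds to the affine function $l\mapsto\langle u_l,x\rangle$. For a list of $m$ points without ties, let $v^l(t)\in\mathbb R^m$ assign the value $\min\{1,(t-i+1)_+\}$ to the point that is $i$-th highest in direction $u_l$.

*Claim.* For $1\le m\le M$ and $0<t<m$, there are $m$ points for which the vectors $v^l(t)-v^1(t)$, $2\le l\le m$, span the zero-sum subspace of $\mathbb R^m$.

For $m=1$ there is nothing to prove. For $m=2$, take two affine functions that change order between $l=1$ and $l=2$.

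Let $m\ge3$. Negating the points replaces $v^l(t)$ by $\mathbf 1-v^l(m-t)$, so we may assume $t\le m/2<m-1$. Take the configuration for $(m-1,t)$. Add a steep affine function that is lowest for $l\le m-1$ and highest at $l=m$. The old vectors acquire last coordinate $0$, while $v^m(t)$ has a positive last coordinate. The rank therefore increases by one. A small perturbation removes any ties at the remaining values of $l$, which proves the claim.

**4. Somewhere universality for $N<n\le M(N-1)+1$.** Put $r_j=\lceil j(n-1)/(N-1)\rceil$ for $0\le j<N$. For $1\le j<N$ we have $r_j-r_{j-1}\le M$ and

$$r_{j-1}<\frac{(j-1)(n-1)}{N-1}+1\le t_j<r_j .$$

The middle inequality is affine in $j$ and holds at $j=1$ and $j=N$. The last follows from $n>N$.

Let block $j$ be the configuration of the claim with $m=r_j-r_{j-1}$ and $t=t_j-r_{j-1}$. Translate the blocks so that each lies above the next in all $M$ directions, and add one final point below them. This gives a cloud $X_0$ of $n$ points.

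For this cloud, $\mathbf 1$ and the vectors $v^l(t_j)$ span $\mathbb R^n$. Indeed, a vector orthogonal to them is constant on each block, by the claim. Orthogonality to $v^1(t_1),v^1(t_2),\dots$ makes these constants zero in turn. Orthogonality to $\mathbf 1$ makes the final coordinate zero.

Now give the $l$-th prototype increments $a_{lj}$ near $u_l$. By Lemma 1, on a small closed ball around $X_0$,

$$n\sum_l\mathcal W_{\rm dot}(X,Q_l)=\Big\langle\mathbf 1z^\top+\sum_{l,j}v^l(t_j)a_{lj}^\top,\;X\Big\rangle ,$$

where $z$ is the sum of the prototypes' last points. These linear forms fill an open set. A measure on the ball that annihilates all heads thus has a Laplace transform vanishing on an open set, so it is zero. $\square$

### A.5 Proof of Theorem 2 i)

Write $n-1=h(d+1)+r$ with $0\le r\le d$, so that $c^*=hd+r$. We construct a scheme with $c^*$ cuts in $[1,n-1]$. These can be assigned to the $M$ prototypes with at most $N-1$ each.

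As coordinates for $\Theta$, use its last row, which equals $z$, and the row differences $\Delta_i=\Theta_i-\Theta_{i+1}$. A cut at an integer $i$ with increment $a$ contributes $a$ to $\Delta_i$. A cut at $i+s$, with $0<s<1$, contributes $(1-s)a$ to $\Delta_i$ and $sa$ to $\Delta_{i+1}$.

Split the indices $1,\dots,n-1$ into $r$ singletons and $h$ blocks of $d+1$ consecutive indices. Place a fixed cut at each singleton, which makes that $\Delta_i$ a free vector. Within each block, place one movable cut between each pair of consecutive indices.

Different blocks involve disjoint parameters and coordinates, so it suffices to examine one. Label its indices $1,\dots,d+1$ and its cuts $l+s_l$, for $1\le l\le d$. Change parameters to $p_l=(1-s_l)a_l$ and $\rho_l=s_l/(1-s_l)$. Then

$$\Delta_l=p_l+\rho_{l-1}p_{l-1},\qquad l=1,\dots,d+1,\qquad p_0=p_{d+1}=0 .$$

This is a map between spaces of equal dimension $d(d+1)$. Take all $\rho_l=1$ and $p_l=e_l$, the standard basis. An element of the kernel of the differential satisfies

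$$\dot p_l+\dot p_{l-1}+\dot\rho_{l-1}p_{l-1}=0,\qquad l=1,\dots,d+1.$$

The alternating sum of these equations is $\sum_{l=1}^d(-1)^l\dot\rho_le_l=0$. Hence $\dot\rho=0$, and then $\dot p=0$ successively. So the differential is invertible.

Give each singleton the increment $e_1$. All increments now have positive inner product with $w=(1,\dots,1)$, and Lemma 2 applies. $\square$

### A.6 Proof of Proposition 1

Let a finite group $G$ act orthogonally on a Euclidean space $E$, and put $h^G_\theta(x)=\max_{g\in G}\langle gx,\theta\rangle$. We show that a compactly supported $G$-invariant signed measure $\mu$ is zero if its image under every $h^G_\theta$ is zero. The proposition follows by taking $G=S_n$ and $E=\mathbb R^{n\times d}$, since Birkhoff's theorem gives $h^G_Q=n\mathcal W_{\rm dot}(\cdot,Q)$.

We use induction on $\dim E$. The measure has total mass zero, which settles the case $\operatorname{supp}\mu\subset\{0\}$. Otherwise let $Re$, with $\|e\|=1$ and $R>0$, be a point of largest norm in the support. Let $H$ be the stabilizer of $e$. For small $\delta$, the cap

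$$B=\{x:\|x\|\le R,\ \langle x,e\rangle>R-\delta\}$$

is disjoint from $gB$ for every $g\notin H$.

Let $y\in e^\perp$, and write $x'$ for the projection of $x$ on $e^\perp$. Take $\varphi$ smooth and supported in $I=(R-\delta/2,\infty)$, and $\varepsilon\ge0$ with $\varepsilon R\|y\|<\delta/2$. Only the copies of $B$ contribute to $\int\varphi\circ h^G_{e+\varepsilon y}\,d\mu$. On $B$, only elements of $H$ can give a value in $I$. By invariance,

$$\int_B\varphi\big(\langle x,e\rangle+\varepsilon h^H_y(x')\big)\,d\mu=0 .$$

Take right derivatives at $\varepsilon=0$. As in Lemma 2, we obtain $\int\psi(\langle x,e\rangle)\,h^H_y(x')^j\,d\mu=0$ for all $j\ge0$ and all $\psi\in C_c^\infty(I)$. The image of $\psi(\langle x,e\rangle)\mu$ in $e^\perp$ therefore satisfies the hypothesis for $H$, and is zero by induction. Since $\psi$ is arbitrary, $\mu$ vanishes near $Re$, a contradiction. $\square$
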